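# A Square-Root Dependence on the Output Dimension for Variational Inference on the Final-Layer Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference on the final-layer output (VIFO) trains a network to predict a Gaussian distribution over its $K$ outputs. Wei and Khardon bounded its Rademacher complexity by $O(K)$ times that of a scalar network. For deterministic predictors with Lipschitz losses, this order cannot be improved. This paper shows that the Gaussian outputs and the KL regularizer of VIFO together give a better order. Under the same assumptions, networks whose average KL term is at most $\kappa$ satisfy the bound with factor $\sqrt{K(1+\kappa)}\log^{2+\delta}(2K)$, where the scalar complexity is maximized over resamplings of the training inputs. We need no lower bound on the learned variances and lose no logarithm of the sample size. Every network whose training objective is no worse than that of the prior has $\kappa$ bounded independently of $K$, so its factor is $\tilde O(\sqrt K)$. A lower bound shows that the optimal factor is $\sqrt{K\min\{K,1+\kappa\}}$ for all $K$ and $\kappa$, up to the logarithm.

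## 1 Introduction

Bayesian neural networks quantify uncertainty, but inference over their weights is expensive. Wei and Khardon (2024) proposed VIFO, which places the variational distribution on the output $z\in\mathbb R^K$. One benefit is that its generalization can be analyzed with Rademacher complexity. Their main bound states that, for a Lipschitz log-likelihood and link function, VIFO is at most $O(K)$ times as complex as a network with one output.

General contraction inequalities do not improve this order. For losses that are Lipschitz in the Euclidean norm, the inequalities of Maurer (2016) and Foster and Rakhlin (2019) also give the factor $K$. However, these arguments treat VIFO as a deterministic predictor with $2K$ outputs. They do not use the independent noise in the coordinates of $z$, or the term that penalizes departures from the prior.

We use both properties and obtain three results. First, if the average KL term is at most $\kappa$, then $K$ can be replaced by $\sqrt{K(1+\kappa)}$, up to a power of $\log K$. Second, the training objective itself keeps $\kappa$ bounded independently of $K$. This reduces the sample size needed to make the complexity small from quadratic to nearly linear in $K$. Third, the joint dependence on $K$ and $\kappa$ is optimal up to the logarithmic factor.

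## 2 VIFO and Its Regularizer

In this section we fix the model and the notation. We write $|\cdot|$ for the Euclidean norm. Let $\mathcal W$ be any set of weight pairs $W=(W_1,W_2)$, whose components may share parameters. Given a positive link function $g$, the variational output distribution is
$$q_W(z|x)=\mathcal N\big(\mu_W(x),\operatorname{diag}(s_W^2(x))\big),\qquad \mu_W=f_{W_1},\quad s_W=g(f_{W_2}).$$
The prior is $p(z|x)=\mathcal N(\mu_p(x),\gamma I)$, with any fixed function $\mu_p$ and any $\gamma>0$. The loss is $l(W,(x,y))=\mathbb E_{q_W(z|x)}[-\log p(y|z)]$. For a dataset $S=((x_i,y_i))_{i\le N}$, let
$$\mathcal L_S(W)=\frac1N\sum_i l(W,(x_i,y_i)),\qquad \kappa_S(W)=\frac1N\sum_i \mathrm{KL}\big(q_W(z|x_i)\,\Vert\, p(z|x_i)\big).$$
Training minimizes $\mathcal L_S+\eta\kappa_S$ for some $\eta>0$, possibly with further KL terms on auxiliary inputs. We denote by $\mathcal L_S^0$ the value of this objective when the prior is used in place of $q_W$. We also write
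$$\mathcal W_\kappa=\{W\in\mathcal W:\kappa_S(W)\le\kappa\}.$$

## 3 Rademacher Complexity of Regularized VIFO

In this section we bound the complexity of $\mathcal W_\kappa$. The two assumptions are those of Wei and Khardon (2024).

**Assumption 3.1.** For every $y$, the function $z\mapsto\log p(y|z)$ is $L_0$-Lipschitz in the Euclidean norm.

**Assumption 3.2.** For all $t,t'$, we have $|g(t)-g(t')|\le L_1|t-t'|$.

For $A\subseteq\mathbb R^N$ let $R(A)=\frac1N\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i$, where the $\sigma_i$ are independent uniform signs. Let $\mathcal H$ be a class of scalar functions that contains every output coordinate of every $f_{W_1}$ and $f_{W_2}$. In this notation, the bound of Wei and Khardon is
$$R(l\circ\mathcal W\circ S)\le 2L_0\max\{1,L_1\}\,K\,R(\mathcal H\circ S).\tag{1}$$
We measure $\mathcal H$ on resamplings of the training inputs, with repetitions allowed:
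$$\bar R(\mathcal H\circ S)=\max_{i_1,\dots,i_N\in[N]}R\big(\mathcal H\circ(x_{i_1},\dots,x_{i_N})\big).$$
Proposition 4.3 shows that no factor of smaller order than $K$ is possible with $R(\mathcal H\circ S)$ itself.

Our main tool says that the complexities of independently randomized outputs add in squares. Let $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ define the Hellinger distance. Let $M(A,\rho,\epsilon)$ be the least number of sets of $\rho$-diameter at most $\epsilon$ that cover $A$.

**Lemma 3.3.** For $k\le K$, let $(A_k,\rho_k)$ be a finite metric space. For $a\in A_k$ and $i\le N$, let $P^k_{a,i}$ be probability measures with $h(P^k_{a,i},P^k_{a',i})\le\rho_k(a,a')$. Let $A\subseteq\prod_kA_k$, and for $a\in A$ write $\mathbb E_{a,i}$ for expectation under $\bigotimes_kP^k_{a_k,i}$. If measurable functions $\Psi_i$ satisfy $\frac1N\sum_i\mathbb E_{a,i}\Psi_i^2\le V$ for all $a\in A$, then
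$$R\big(\{(\mathbb E_{a,i}\Psi_i)_{i\le N}:a\in A\}\big)\le 23\sqrt{\frac VN\sum_k\mathcal J_k^2},\qquad \mathcal J_k=\int_0^1\sqrt{\log M(A_k,\rho_k,\epsilon)}\,d\epsilon .$$

This lemma leads to the main result.

**Theorem 3.4.** For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Under Assumptions 3.1 and 3.2, for every $S$ and every $\kappa\ge0$ with $\mathcal W_\kappa$ nonempty,
$$R(l\circ\mathcal W_\kappa\circ S)\le C_\delta\, L_0\max\{1,L_1\}\,\min\Big\{K,\ \sqrt{K(1+\kappa)}\,\log^{2+\delta}(2K)\Big\}\,\bar R(\mathcal H\circ S).$$

The proofs are in Appendix A.1. Two obstacles separate the theorem from the lemma. The learned variances can be arbitrarily small, so nearby means need not be close in Hellinger distance. We therefore decompose the loss over noise levels and use the fact that a small variance costs KL. In addition, the entropy integrals would introduce logarithms of $N$. We avoid these by using the lemma only down to a scale $K^{-O(1)}$. Below that scale we linearize the loss in the coordinates whose variance is not small.

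The next result shows that a small value of $\kappa$ is a consequence of training.

**Corollary 3.5.** Let $\mathcal W^*$ be the set of all $W$ with $\mathcal L_S(W)+\eta\kappa_S(W)\le\mathcal L_S^0$. Then $\kappa_S\le2\gamma L_0^2/\eta^2$ on $\mathcal W^*$. Hence, if $\mathcal W^*$ is nonempty,
$$R(l\circ\mathcal W^*\circ S)\le C_\delta\, L_0\max\{1,L_1\}\sqrt{1+2\gamma L_0^2/\eta^2}\;\sqrt K\log^{2+\delta}(2K)\,\bar R(\mathcal H\circ S).$$

If the network can represent the prior, then $\mathcal W^*$ contains every minimizer of the objective, with or without auxiliary terms. The norm-based bounds of Golowich et al. (2018) need only a bound $B_x$ on the input norms, so they also apply to $\bar R$. At fixed depth they have the form $O(B_WB_x/\sqrt N)$, where $B_W$ bounds the product of the layer norms of a scalar network. For fixed $L_0,L_1,\gamma,\eta$, the estimate $O(KB_WB_x/\sqrt N)$ from (1) thus improves to $O(\sqrt K\log^{2+\delta}(2K)\,B_WB_x/\sqrt N)$.

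*Remark 3.6.* The collapsed variant VIFO-mean places a prior $\mathcal N(0,\alpha I)$ on the prior mean. Up to an additive constant, its regularizer is the KL divergence to $\mathcal N(0,\gamma I)$ with the mean term multiplied by $\gamma/(\gamma+\alpha)$. Corollary 3.5 therefore covers it with $\eta$ replaced by $\eta\gamma/(\gamma+\alpha)$.

Although $\mathcal W_\kappa$ depends on the data, the theorem yields a risk bound. Let $\mathcal L_D$ and $\kappa_D$ be the population versions of $\mathcal L_S$ and $\kappa_S$. We assume the usual measurability conditions, and that the loss of the prior is integrable.

**Corollary 3.7.** Let $S$ be drawn i.i.d. from $D$, and suppose that $\bar R(\mathcal H\circ S)\le\bar R_N$ almost surely. For any learning rule $\hat W=\hat W(S)$ with $\bar\kappa=\mathbb E[\kappa_S(\hat W)+\kappa_D(\hat W)]<\infty$,
$$\mathbb E[\mathcal L_D(\hat W)-\mathcal L_S(\hat W)]\le C_\delta L_0\sqrt{1+\bar\kappa}\,\Big(\max\{1,L_1\}\sqrt K\log^{2+\delta}(2K)\,\bar R_N+\sqrt{\gamma/N}\Big).$$

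Corollary 3.5 controls $\kappa_S$. It does not control $\kappa_D$, but that quantity depends only on unlabeled inputs.

## 4 Tightness of the Bound

In this section we ask how far Theorem 3.4 can be improved. The proofs are in Appendix A.2. Both examples use a classification likelihood, a standard normal prior, and $L_0=L_1=1$.

**Theorem 4.1.** For all $K\ge1$, $\kappa>0$ and $N\ge K$, there are a VIFO model and a dataset $S$ of size $N$ such that
$$R(l\circ\mathcal W_\kappa\circ S)\ge\tfrac1{100}\sqrt{K\min\{K,1+\kappa\}}\;\bar R(\mathcal H\circ S)>0.$$

Thus only the logarithm in Theorem 3.4 can be improved. The factor moves from $\sqrt K$ to $K$ as $\kappa$ grows from $1$ to $K$.

*Remark 4.2.* Restricting the size of the outputs is not enough to obtain this gain. If the output noise is removed, the same construction gives a factor of order $K$ with all outputs in an arbitrarily small ball.

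**Proposition 4.3.** For all $K\ge1$ and $\kappa>0$, there are a VIFO model and a dataset $S$ such that $R(l\circ\mathcal W_\kappa\circ S)\ge\frac K2R(\mathcal H\circ S)>0$.

## 5 Related Work

Apart from (1), the closest results are vector contraction inequalities. Maurer (2016) treats the Euclidean norm and gives the factor $O(K)$ in our setting. Foster and Rakhlin (2019) obtain $\sqrt K$, with worst-case Rademacher complexity and logarithms of $N$, for losses that are Lipschitz in $\ell_\infty$. Lei et al. (2019) and Reeve and Kabán (2020) use related conditions. The softmax log-likelihood is Lipschitz in $\ell_\infty$, so a square-root dependence was already available in that case. Assumption 3.1 is weaker. For example, $p(y|z)\propto e^{-|y-z|}$ has $L_0=1$, but its $\ell_\infty$ constant is $\sqrt K$, which brings back the factor $K$. Theorem 3.4 covers every likelihood allowed in (1).

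Other work studies noisy representations. Pour and Ashtiani (2022) use Gaussian noise to turn Euclidean covers into total variation covers. That conversion keeps the Euclidean covering number of the whole output vector, whereas Lemma 3.3 works with one coordinate at a time. Kawaguchi et al. (2023) and Sefidgaran et al. (2023) bound generalization by information measures of a learned representation. These bounds do not reduce the problem to the Rademacher complexity of a scalar network.

Several ingredients of our proofs are known. Lemma 3.3 builds on domination by erasure channels in the "less noisy" order and its tensorization (Polyanskiy and Wu, 2017), in the $\chi^2$ form of Makur and Polyanskiy (2018). Its first step is a weak form of a bound of Ordentlich and Polyanskiy (2022). We replace the erasure channel by one that reveals a random depth of a chain of partitions. This resembles the random truncation of Rhee and Glynn (2015) and the randomized descriptions of Daniely and Granot (2019). Bounding a supremum through the information in its maximizer follows Russo and Zou (2016).

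The route from Rademacher complexity to covers through the fat-shattering dimension follows Srebro et al. (2010). Theorem 4.1 uses maxima over nearly orthogonal vectors, as in Feldman (2016) and Magen and Shamir (2023). Proposition 4.3 adapts Proposition 1 of Foster and Rakhlin (2019).

## 6 Conclusion

We showed that the contraction factor of VIFO is $\sqrt{K\min\{K,1+\kappa\}}$ up to a power of $\log K$. The training objective keeps $\kappa$ bounded, so the complexity of the networks that improve on the prior grows nearly as $\sqrt K$. We have not determined whether the factor $\log^{2+\delta}(2K)$ is necessary, and we have not optimized constants. The proof uses the independence of the output coordinates, and full covariance matrices remain open.

## A Proofs

### A.1 Proofs in Section 3

Fix $\delta\in(0,1)$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\delta$. Put $\mathfrak R(A)=\sqrt N\,R(A)$. For a sequence $a=(a_i)_{i\le N}$ of scalars or vectors, put $\|a\|_p=(\frac1N\sum_i|a_i|^p)^{1/p}$. Besides textbook inequalities, we use three published results.

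**(F1)** (Maurer, 2016, Theorem 3.) Suppose that $|\alpha_i(t)-\alpha_i(t')|\le|\beta_i(t)-\beta_i(t')|$ for all $i,t,t'$, with $\alpha_i$ real and $\beta_i$ vector valued. Then
$$\mathbb E\sup_t\sum_i\sigma_i\alpha_i(t)\le\sqrt2\sum_k\mathbb E\sup_t\sum_i\sigma_i\beta_{ik}(t).$$

**(F2)** (Boucheron et al., 2013, Theorem 6.10.) If $\|a\|_2\le b$ on $A$, then $X=N^{-1/2}\sup_{a\in A}\sum_i\sigma_ia_i$ satisfies $\Pr(X>\mathbb EX+t)\le e^{-t^2/(8b^2)}$. Consequently, for $m$ such sets,
$$\mathfrak R(A_1\cup\dots\cup A_m)\le\max_j\mathfrak R(A_j)+O(b\sqrt{\log m}).$$

**(F3)** (Rudelson and Vershynin, 2006, Theorem 4.4, at a fixed scale.) There is $c=c(\delta)>0$ such that every $B\subseteq[-1,1]^n$ satisfies
$$\log M(B,\|\cdot\|_\infty,1/2)\lesssim v\log^{1+\delta}(2+n/v),$$
where $v$ is the fat-shattering dimension of $B$ at scale $c$. The right side is read as $0$ when $v=0$. It is increasing in $v$.

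**Proof of Lemma 3.3.** In this proof $\|\cdot\|$ is the $L^2$ norm of a random variable.

*Step 1: one cell.* Let $a$ have any law $\pi$ on a finite set on which the measures $P_a$ have Hellinger diameter at most $\epsilon$. Draw $Z\sim P_a$, and let $\xi(a)$ have mean zero. Let $r_a$ be the square root of the density of $P_a$ with respect to a common measure, and let $\bar r=\mathbb E_\pi r_a$. By Cauchy–Schwarz, pointwise,
$$(\mathbb E_\pi[\xi r_a^2])^2=\big(\mathbb E_\pi[\xi(r_a-\bar r)(r_a+\bar r)]\big)^2\le4\,\mathbb E_\pi[\xi^2(r_a-\bar r)^2]\;\mathbb E_\pi[r_a^2].$$
Divide by $\mathbb E_\pi[r_a^2]$ and integrate. Since $\int(r_a-\bar r)^2\le\epsilon^2$ by convexity,
$$\|\mathbb E[\xi|Z]\|\le2\epsilon\|\xi\|.\tag{2}$$

*Step 2: one output.* Fix $k$ and omit it from the notation. Outputs with $|A_k|=1$ carry no information, and for them we take $Y$ below to be constant and $D=0$. Otherwise, choose optimal partitions of $A_k$ at diameters $1,2^{-1},2^{-2},\dots$. Let $\mathcal P_j$ be the common refinement of the first $j+1$ of them. Set $H_j=\log|\mathcal P_j|$ and
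$$D=\sum_{j\ge0}2^{-j}\sqrt{H_j}\le2\sum_{j\ge0}2^{-j}\sqrt{\log M(A_k,\rho_k,2^{-j})}\le4\mathcal J_k.$$
Define $b_j=\min\{1,16D2^{-j}/\sqrt{H_j}\}$, with $b_j=1$ if $H_j=0$. This sequence starts at $1$, is nonincreasing, and tends to $0$.

Draw an independent integer $J$ with $\Pr(J\ge j)=b_j$. Let the message $Y$ consist of $J$ and the cell of $\mathcal P_J$ that contains $a$. Then
$$\mathbb EH_J\le\sum_jb_jH_j\le16D^2.\tag{3}$$
We claim that for every law of $a$, every function $\xi(a)$, and every $i$, the output $Z\sim P_{a,i}$ satisfies
$$\|\mathbb E[\xi|Z]\|\le\|\mathbb E[\xi|Y]\|.\tag{4}$$

Let $\xi_j=\mathbb E[\xi|\mathcal P_j]$ and $\Delta_j=\xi_j-\xi_{j-1}$. For large $j$ we have $\xi_j=\xi$. Let $j_0$ be the last index with $b_{j_0}=1$. By orthogonality,
$$\|\mathbb E[\xi|Y]\|^2=\|\xi_{j_0}\|^2+\sum_{j>j_0}b_j\|\Delta_j\|^2.$$
For $j>j_0$, applying (2) within each cell of $\mathcal P_{j-1}$ gives
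$$\|\mathbb E[\Delta_j|Z,\mathcal P_{j_0}]\|\le\|\mathbb E[\Delta_j|Z,\mathcal P_{j-1}]\|\le4\cdot2^{-j}\|\Delta_j\|.$$
It follows that
$$\|\mathbb E[\xi|Z]\|^2\le\|\mathbb E[\xi|Z,\mathcal P_{j_0}]\|^2\le\|\xi_{j_0}\|^2+\Big(\sum_{j>j_0}4\cdot2^{-j}\|\Delta_j\|\Big)^2.$$
We have $\sum_{j>j_0}16\cdot4^{-j}/b_j=\sum_{j>j_0}2^{-j}\sqrt{H_j}/D\le1$, so Cauchy–Schwarz proves (4). Note that the construction of $Y$ does not depend on $i$.

*Step 3: all outputs.* Let $a=a(\sigma)\in A$ attain the supremum in the definition of $R$. Given $\sigma$, draw all outputs $Z_{ik}\sim P^k_{a_k,i}$ and messages $Y_k$ independently. Fix $i$ and $k$, and let
$$U=(Y_1,\dots,Y_{k-1},Z_{i,k+1},\dots,Z_{iK}).$$
Given $a_k$, both $Z_{ik}$ and $Y_k$ are independent of $(\sigma,U)$. Apply (4) conditionally on $U$, with $\xi=\mathbb E[\sigma_i|U,a_k]$. This gives
$$\|\mathbb E[\sigma_i|U,Z_{ik}]\|\le\|\mathbb E[\sigma_i|U,Y_k]\|.$$
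Write $Z_i=(Z_{ik})_k$ and $Y=(Y_k)_k$. Using this inequality for $k=1,\dots,K$ in turn, we get
$$\sum_i\|\mathbb E[\sigma_i|Z_i]\|^2\le\sum_i\|\mathbb E[\sigma_i|Y]\|^2\le2\sum_iI(\sigma_i;Y)\le2I(\sigma;Y)\le32\sum_kD_k^2,$$
where $I$ is mutual information. The second inequality is Pinsker's, and the third uses the independence of the signs. The last follows from (3), because the depths $J_k$ are independent of $\sigma$. Finally,
$$NR=\sum_i\mathbb E\big[\mathbb E[\sigma_i|Z_i]\,\Psi_i(Z_i)\big]\le\sqrt{32\textstyle\sum_kD_k^2}\,\sqrt{NV},$$
and $4\sqrt{32}<23$. ∎

**Weighted complexity.** Call $F\subseteq\mathbb R^N$ *$\Gamma$-regular* if
$$\mathbb E\sup_{f\in F}\sum_i\sigma_ia_if_i\le\Gamma|a|\quad\text{for all }a\in\mathbb R^N.$$
This property passes to subsets and translates. By scalar contraction, it is also preserved by coordinatewise $1$-Lipschitz maps. Taking $a$ to be a basis vector shows that $F$ has sup-norm diameter at most $2\Gamma$.

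The set $\mathcal H\circ S$ is $\sqrt{8N}\,\bar R$-regular, where $\bar R=\bar R(\mathcal H\circ S)$. To see this, normalize $|a|^2=N$. Let $n_i=\lceil a_i^2\rceil$, so that $\sum_in_i\le2N$, and let $\xi_i$ be independent sums of $n_i$ signs. Khintchine's inequality gives $\mathbb E|\xi_i|\ge|a_i|/\sqrt2$. By contraction and Jensen's inequality,
$$\mathbb E\sup_f\sum_i\sigma_ia_if_i\le\sqrt2\,\mathbb E\sup_f\sum_i\xi_if_i\le2\sqrt2\,N\bar R.$$
For the last step, pad the repeated inputs to length $2N$, which cannot decrease the expectation, and split them into two halves.

**Normalization.** We may assume that $L_0>0$ and $0<\bar R<\infty$. Put $d=2K$ and
$$\psi_i(z)=-\frac{\log p(y_i|\mu_p(x_i)+\sqrt\gamma z)}{L_0\sqrt\gamma},\qquad \phi_i(\mu,s)=\mathbb E\,\psi_i(\mu+s\odot\zeta),$$
where $\zeta\sim\mathcal N(0,I_K)$ and $\odot$ is the coordinatewise product. Each $\psi_i$ is $1$-Lipschitz. So is each $\phi_i$ on all of $\mathbb R^d$, because $\mathbb E|\mu+s\odot\zeta|^2=|\mu|^2+|s|^2$. By uniform approximation, we may take $\psi_i$ to be smooth with bounded second derivatives.

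Let $\Theta$ be the set of sequences $\theta=(\theta_i)_{i\le N}$ given by
$$\theta_i=(\mu_i,s_i)=\gamma^{-1/2}\big(\mu_W(x_i)-\mu_p(x_i),\,s_W(x_i)\big),\qquad W\in\mathcal W_\kappa,$$
and write $\phi(\theta)=(\phi_i(\theta_i))_i$. The $d$ coordinate projections $F_1,\dots,F_d\subseteq\mathbb R^N$ of $\Theta$ are $\Gamma$-regular with $\Gamma=\sqrt{8N/\gamma}\,\max\{1,L_1\}\bar R$.

Fact (F1) gives $\mathfrak R(\phi(\Theta))\le\sqrt2\,d\,\Gamma$, which is the first term of the minimum in Theorem 3.4. It remains to prove
$$\mathfrak R(\phi(\Theta))\lesssim\Gamma\sqrt{d(1+\kappa)}\,\log^{2+\delta}d.\tag{5}$$
The KL constraint and the inequality $\log s\le s-1$ give
$$\frac1{2N}\sum_{i,k}\big(\mu_{ik}^2+(s_{ik}-1)^2\big)\le\frac1N\sum_{i,k}\Big(\frac{\mu_{ik}^2+s_{ik}^2-1}2-\log s_{ik}\Big)\le\kappa.\tag{6}$$
For fixed vectors $w_i\in\mathbb R^d$, regularity and Cauchy–Schwarz give
$$\mathfrak R\big(\{(\langle w_i,\theta_i\rangle)_i:\theta\in\Theta\}\big)\le\Gamma\sqrt d\,\|w\|_2.\tag{7}$$

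The next lemma approximates a regular set by one whose sup-norm entropy bound does not involve $N$.

**Lemma A.1.** Let $F$ be $\Gamma$-regular and $0<t\le1/2$. There is a finite set $\tilde F\subseteq\mathbb R^N$ such that every $f\in F$ is within $O(t)$ of $\tilde F$ in $\|\cdot\|_4$, and
$$\log|\tilde F|\lesssim\Gamma^2/t^2,\qquad\int_0^1\sqrt{\log M(\tilde F,\|\cdot\|_\infty,\epsilon)}\,d\epsilon\lesssim\Gamma\log^{3/2+\delta}(1/t).$$

*Proof.* If $v$ coordinates are shattered with margin $\alpha/2$, then $v\alpha/2\le\Gamma\sqrt v$. So the fat-shattering dimension at scale $\alpha$ is at most $4\Gamma^2/\alpha^2$.

Fix $\epsilon>0$, put $w=\Gamma^2/\epsilon^2$, and let $I$ be a set of at most $n$ indices. By (F3) after translation and rescaling, a subset of $F|_I$ of diameter at most $2^{j+1}\epsilon$ splits into sets of diameter at most $2^j\epsilon$. The logarithm of their number is $O(4^{-j}w\log^{1+\delta}(2+4^jn/w))$. Summing over $j\ge0$ gives
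$$\log M(F|_I,\|\cdot\|_\infty,\epsilon)\lesssim w\log^{1+\delta}(2+n/w).\tag{8}$$

Next let $0<\beta\le1$. Suppose that $m\ge2$ elements of $F$ differ pairwise by more than $\epsilon$ on more than $\beta N$ indices. Sample $n=\lceil2\beta^{-1}\log m\rceil$ indices at random. With positive probability they separate all pairs, since $\binom m2e^{-\beta n}<1$. By (8), the ratio $y=(\log m)/w$ satisfies $y\lesssim\log^{1+\delta}(2+4y/\beta)$. Hence $y\lesssim\log^{1+\delta}(2/\beta)$. A maximal family of this kind approximates every $f\in F$ within $\epsilon$ outside at most $\beta N$ exceptional indices.

Use these families with $\epsilon_j=2^jt$ and $\beta_j=32^{-j}$, for $0\le j<j^*$, where $\epsilon_{j^*}\ge2\Gamma$. At level $j^*$ use a single element of $F$, which has no exceptional indices. Given $f$, let $c_j$ be its approximation at level $j$. Set $u_{j^*}=c_{j^*}$ and
$$u_j=u_{j+1}+\operatorname{clip}_{[-3\epsilon_j,\,3\epsilon_j]}(c_j-u_{j+1}),$$
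with clipping applied coordinatewise. Then $\|u_0-u_j\|_\infty\le3\epsilon_j$.

At an index that is not exceptional at any level $j'\ge j$, downward induction gives $u_j=c_j$. Thus $|f-u_0|\le4\epsilon_j$ outside a fraction $2\cdot32^{-j}$ of the indices, and
$$\|f-u_0\|_4^4\lesssim t^4\sum_j16^j32^{-j}\lesssim t^4.$$

Let $\tilde F$ be the set of all vectors $u_0$ obtained in this way. Fixing $(c_{j'})_{j'\ge j}$ confines $u_0$ to a set of diameter at most $6\epsilon_j$, and determines it when $j=0$. The logarithm of the number of choices is $O(\Gamma^2\epsilon_j^{-2}(1+j)^{1+\delta})$. This bounds $|\tilde F|$. It also shows that the interval $[0,6t]$ contributes $O(\Gamma)$ to the integral, and that $[6\epsilon_j,6\epsilon_{j+1}]$ contributes $O(\Gamma(1+j)^{(1+\delta)/2})$. Summing over $j\le\log_2(1/t)$ completes the proof. ∎

Apply the lemma to each $F_k$, and use $\|\theta\|_4^2\le\sum_{k\le d}\|\theta_{\cdot k}\|_4^2$. This gives
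$$\sqrt{\log M(\Theta,\|\cdot\|_4,\epsilon)}\lesssim d\,\Gamma/\epsilon,\qquad0<\epsilon\le1.\tag{9}$$
We now show that it is enough to approximate the losses to an accuracy that depends only on $d$.

**Lemma A.2.** If every element of $\phi(\Theta)$ is within $O(d^{-4})$ of a set $A\subseteq\mathbb R^N$ in $\|\cdot\|_2$, then
$$\mathfrak R(\phi(\Theta))\le\mathfrak R(A)+O\big(\Gamma\sqrt{d(1+\kappa)}\big).$$

*Proof.* Partition $\Theta$ into cells of $\|\cdot\|_4$-diameter at most $d^{-2}$, and refine these into subcells of diameter at most $d^{-3}$. By (9), their numbers $m_1$ and $m_2$ can be chosen so that $\sqrt{\log m_1}\lesssim d^3\Gamma$ and $\sqrt{\log m_2}\lesssim d^4\Gamma$.

*Step 1: a local model.* Fix a cell and a point $\theta^0$ in it. Let $U$ be the cell translated by $-\theta^0$. Let $\Pi_i$ be the projection onto the coordinate pairs $(\mu_k,s_k)$ with $s^0_{ik}<1/2$. By (6), $\frac1N\sum_i\operatorname{tr}\Pi_i\le16\kappa$. For $v\in\mathbb R^d$ define
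$$T_i(v)=\phi_i(\theta_i^0+\Pi_iv)+\langle(I-\Pi_i)\nabla\phi_i(\theta_i^0),v\rangle,\qquad G_i(v)=\phi_i(\theta_i^0+v)-T_i(v).$$
Apply (F1) and regularity to the first term of $T_i$, and (7) to the second. Then
$$\mathfrak R(T(U))\le\sqrt2\,\Gamma\sum_{k\le d}\Big(\frac1N\sum_i(\Pi_i)_{kk}\Big)^{1/2}+\Gamma\sqrt d\lesssim\Gamma\sqrt{d(1+\kappa)}.\tag{10}$$

*Step 2: the gradient of the remainder.* Gaussian integration by parts gives
$$\partial_{\mu_k}\phi_i=\frac{\mathbb E[\psi_i(\mu+s\odot\zeta)\zeta_k]}{s_k},\qquad\partial_{s_k}\phi_i=\frac{\mathbb E[\psi_i(\mu+s\odot\zeta)(\zeta_k^2-1)]}{s_k}.$$
The numerators are $\sqrt2$-Lipschitz in $(\mu,s)$ by Cauchy–Schwarz, and the quotients are at most $1$ in absolute value. Where $s_k\ge1/4$, the gradient of each quotient therefore has norm at most $4(\sqrt2+1)<10$. Consequently, within distance $1/4$ of $\theta_i^0$, the matrix $(I-\Pi_i)\nabla^2\phi_i$ and its transpose have operator norm at most $10\sqrt d$. Now
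$$\nabla G_i(v)=\Pi_i\big[\nabla\phi_i(\theta_i^0+v)-\nabla\phi_i(\theta_i^0+\Pi_iv)\big]+(I-\Pi_i)\big[\nabla\phi_i(\theta_i^0+v)-\nabla\phi_i(\theta_i^0)\big].$$
The two points in the first bracket differ by $(I-\Pi_i)v$. So $|\nabla G_i(v)|\le20\sqrt d\,|v|$ when $|v|\le1/4$. The same bound holds for larger $v$, since $|\nabla G_i|\le3$.

Let $Q(v)=|v|v$. Expanding the inner product shows that
$$\langle Q(v)-Q(v'),v-v'\rangle\ge\tfrac12(|v|+|v'|)|v-v'|^2.$$
Together with $G_i(0)=0$, this yields
$$|G_i(v)|\le10\sqrt d\,|v|^2,\qquad|G_i(v)-G_i(v')|\le40\sqrt d\,|Q(v)-Q(v')|.\tag{11}$$

*Step 3: the complexity of the remainder.* Fix a coordinate $Q_k$ of $Q$. Its gradient is $3$-Lipschitz and vanishes at $0$. Let $\epsilon_j=2^{-j}d^{-2}$. Using (9), choose for each $u\in U$ net points $u^j$ with $\|u-u^j\|_4\le\epsilon_j$, starting with $u^0=0$. Define the tangent approximations
$$\Lambda_j(u)_i=Q_k(u_i^j)+\langle\nabla Q_k(u_i^j),u_i-u_i^j\rangle.$$
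Then $\Lambda_0=0$ and $\|Q_k(u)-\Lambda_j(u)\|_2\lesssim\|u-u^j\|_4^2\le\epsilon_j^2$.

Consider all $u$ with a given pair $(u^j,u^{j+1})$. On this set $\Lambda_{j+1}-\Lambda_j$ is affine in $u$, with slopes $w$ satisfying $\|w\|_2\lesssim\epsilon_j$. Its values have norm $O(\epsilon_j^2)$. By (7), (9) and (F2),
$$\mathfrak R\big((\Lambda_{j+1}-\Lambda_j)(U)\big)\lesssim\Gamma\sqrt d\,\epsilon_j+\epsilon_j^2\cdot d\,\Gamma/\epsilon_j\lesssim d\,\Gamma\epsilon_j.$$
Summing over $j$ gives $\mathfrak R(Q_k(U))\lesssim\Gamma/d$. By (11) and (F1),
$$\mathfrak R(G(U))\lesssim\sqrt d\,\Gamma.\tag{12}$$

*Step 4: all cells.* Choose a representative in each subcell. Given $\theta$, let $\theta'$ be its representative and $\theta^0$ the base point of its cell. With $u=\theta-\theta^0$ and $u'=\theta'-\theta^0$,
$$\phi(\theta)=\phi(\theta')+[T(u)-T(u')]+G(u)-G(u').$$
We bound the complexity of each term separately.

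- The first term is an element of $A$ plus one of $m_2$ vectors of norm $O(d^{-4})$. By (F2), it contributes at most $\mathfrak R(A)+O(\Gamma)$.
- The bracket has norm at most $2d^{-3}$, and on each cell it lies in $T(U)-T(U)$. By (10) and (F2) over the $m_1$ cells, it contributes $O(\Gamma\sqrt{d(1+\kappa)})$.
- Each remainder has norm $O(d^{-7/2})$ by (11). By (12) and (F2) over the $m_1$ cells, it contributes $O(\Gamma\sqrt d)$. ∎

**Proof of Theorem 3.4.** We prove (5). Let $n=\lceil5\log_2d\rceil$ and $\tau_j=2^{-j}$. Apply Lemma A.1 to each $F_k$, with $t$ a small constant multiple of $\tau_n^2/\sqrt d$. Replace the approximations of standard deviations by their positive parts. This increases neither errors nor covering numbers. Each $\theta\in\Theta$ then has an approximation $\tilde\theta\in\prod_{k\le d}\tilde F_k$ with $\|\theta-\tilde\theta\|_2\le\tau_n^2$. Let $\tilde\Theta$ be the set of these approximations. Note that $\log(1/t)\lesssim\log d$.

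*Step 1: few variances are small.* Let $\nu_j(s)=\#\{k:s_k<2\tau_j\}$, for $3\le j\le n$. If $\tilde s_{ik}<2\tau_j$, then either $s_{ik}<4\tau_j$ or $|s_{ik}-\tilde s_{ik}|\ge2\tau_j$. In the first case, the corresponding KL summand in (6) is at least $(j-2)\log2-\frac12\ge j/16$. Therefore
$$\frac1N\sum_i\nu_j(\tilde s_i)\le\frac{16\kappa}j+\frac{\tau_n^4}{4\tau_j^2}\le\frac{16(1+\kappa)}j.\tag{13}$$

*Step 2: noise levels.* Let $\chi(v)=\cos^2(\frac\pi2\min\{1,(v-1)_+\})$. This equals $1$ for $v\le1$ and $0$ for $v\ge2$. Given $(\mu,s)$ with $s\ge0$, draw independent standard normals $\zeta_k,\zeta_k^j$ and independent bits $B_k^j\sim\mathrm{Bernoulli}(\chi(s_k/\tau_j))$. Put
$$Z_k=\mu_k+s_k\zeta_k,\qquad Z_k^j=(1-B_k^j)Z_k+B_k^j(\mu_k+\tau_j\zeta_k^j),\qquad\phi_i^j(\mu,s)=\mathbb E\,\psi_i(Z^j).$$
Then
$$\mathbb E|Z^j-Z|^2=\sum_k\chi(s_k/\tau_j)(s_k^2+\tau_j^2)\le5\tau_j^2\nu_j(s).\tag{14}$$
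In particular, $\|\phi(\theta)-\phi^n(\tilde\theta)\|_2\le\tau_n^2+\tau_n\sqrt{5K}=O(d^{-4})$. By Lemma A.2 it suffices to bound $\mathfrak R(\phi^n(\tilde\Theta))$. We use the decomposition
$$\phi^n=\phi^3+\sum_{j=3}^{n-1}(\phi^{j+1}-\phi^j).$$

*Step 3: one level.* Fix $3\le j<n$. For the $k$-th output in Lemma 3.3, take the five independent variables
$$B_k^j,\quad B_k^{j+1},\quad\mu_k+\tau_j\zeta_k^j,\quad\mu_k+\tau_{j+1}\zeta_k^{j+1},\quad\mu_k+\max\{s_k,\tau_{j+1}\}\zeta_k.$$
If $s_k\le\tau_{j+1}$, both bits equal $1$. Otherwise the last variable equals $Z_k$. So $(Z_k^j,Z_k^{j+1})$ is a function of this output, and the function does not depend on $(\mu,s)$.

The Hellinger distance between $\mathrm{Bernoulli}(\chi(v))$ and $\mathrm{Bernoulli}(\chi(v'))$ is at most $\frac\pi2|v-v'|$. For the root density of $\mathcal N(\mu,s^2)$, the derivatives in $\mu$ and $s$ have $L^2$ norms $1/(2s)$ and $1/(\sqrt2s)$. Hence the law of the $k$-th output is $O(2^j)$-Lipschitz in $(\mu_k,s_k)$ for the Hellinger distance.

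We can therefore take $A=\tilde\Theta$ and $A_k=\tilde F_k\times\tilde F_{K+k}$, with $\rho_k=C2^j\|\cdot\|_\infty$ for an absolute constant $C\ge1$. By Lemma A.1 and a change of variable,
$$\mathcal J_k\lesssim2^j\,\Gamma\log^{3/2+\delta}d.$$
For $\Psi_i=\psi_i(Z^{j+1})-\psi_i(Z^j)$, equations (13) and (14) give $V\lesssim4^{-j}(1+\kappa)/j$. The powers of $2$ cancel, and Lemma 3.3 yields
$$\mathfrak R\big((\phi^{j+1}-\phi^j)(\tilde\Theta)\big)\lesssim\Gamma\sqrt{K(1+\kappa)/j}\;\log^{3/2+\delta}d.\tag{15}$$

*Step 4: summation.* For $\phi^3$, use the outputs of level $j=3$ and $\Psi_i=\psi_i(Z^3)-\mathbb E\psi_i(\zeta)$. Subtracting these constants does not change $\mathfrak R$. The Gaussian Poincaré inequality gives $\operatorname{Var}\psi_i(\zeta)\le1$, so at the parameter $\tilde\theta_i$,
$$\mathbb E\Psi_i^2\le2+2\,\mathbb E|Z^3-\zeta|^2\lesssim1+|\tilde\mu_i|^2+|\tilde s_i-\mathbf 1|^2+\nu_3(\tilde s_i).$$
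By (6), (13) and $\|\theta-\tilde\theta\|_2\le1$, we can take $V\lesssim1+\kappa$. Thus
$$\mathfrak R(\phi^3(\tilde\Theta))\lesssim\Gamma\sqrt{K(1+\kappa)}\log^{3/2+\delta}d.$$
Adding (15) over $j$ and using $\sum_{j<n}j^{-1/2}\lesssim\sqrt{\log d}$ proves (5). ∎

**Proof of Corollary 3.5.** Let $l_0$ be the loss of the prior. Since each $\phi_i$ is $1$-Lipschitz, (6) shows that, on $S$,
$$\|l(W,\cdot)-l_0\|_2\le L_0\sqrt{2\gamma\,\kappa_S(W)}.\tag{16}$$
For $W\in\mathcal W^*$ we obtain
$$\eta\kappa_S(W)\le\mathcal L_S^0-\mathcal L_S(W)\le L_0\sqrt{2\gamma\,\kappa_S(W)}.$$
Hence $\kappa_S(W)\le2\gamma L_0^2/\eta^2$, and Theorem 3.4 applies. ∎

**Proof of Corollary 3.7.** Let $b$ be $L_0$ times the expression in large parentheses in the statement. We may restrict to weights with $\kappa_D(W)<\infty$. Put $X_W=\frac1N\sum_i\sigma_i(l(W,\cdot)-l_0)(x_i,y_i)$ and fix $\lambda>0$.

For an independent copy $S'$ of $S$, the sum $\kappa_S+\kappa_{S'}$ is unchanged when examples are swapped between the two samples. Symmetrization therefore gives
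$$\mathbb E\sup_W\big[\mathcal L_D-\mathcal L_S-\lambda(\kappa_D+\kappa_S)\big](W)\le2\,\mathbb E\sup_W[X_W-\lambda\kappa_S(W)].$$
Condition on $S$. For $j\ge0$, let $X_j$ be the positive part of the supremum of $X_W$ over $2^j\le1+\kappa_S(W)<2^{j+1}$, with $X_j=0$ if this set is empty. Theorem 3.4, (16) and (F2) give $(\mathbb EX_j^4)^{1/4}\lesssim b2^{j/2}$. Since $(x-v)_+\le\min\{x,x^4/v^3\}$ for $x\ge0$ and $v>0$,
$$\mathbb E\sup_W[X_W-\lambda\kappa_S(W)]\le\lambda+\sum_j\mathbb E(X_j-\lambda2^j)_+\lesssim\lambda+\sum_j\min\Big\{b2^{j/2},\frac{b^4}{2^j\lambda^3}\Big\}\lesssim\lambda+\frac{b^2}\lambda.$$
The expected gap is thus $O(\lambda(1+\bar\kappa)+b^2/\lambda)$. Take $\lambda=b/\sqrt{1+\bar\kappa}$. ∎

### A.2 Proofs in Section 4

**A family of likelihoods.** Given nonnegative $1$-Lipschitz functions $\psi_1,\dots,\psi_n$ on $\mathbb R^K$, define
$$p(y|z)=\frac{e^{-\psi_y(z)}}{2n}\quad(1\le y\le n),\qquad p(0|z)=1-\sum_{y=1}^np(y|z).$$
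The function $p(0|\cdot)$ is $\frac12$-Lipschitz and at least $\frac12$. So Assumption 3.1 holds with $L_0=1$. We take $f_{W_2}=0$ and any positive $1$-Lipschitz link with $g(0)=1$. The KL term at an input is then $|\mu|^2/2$. For $y\ge1$ the loss is $\mathbb E\psi_y(\mu+\zeta)$ plus a constant.

**Proof of Theorem 4.1.** Let $\kappa'=\min\{\kappa,K\}$, $r=\sqrt{2\kappa'}$ and $n=\max\{1,\lfloor\kappa'/16\rfloor\}$. Then $n\le K$ and $33n\ge1+\kappa'\ge\min\{K,1+\kappa\}$.

Let $\mathcal H$ consist of the constants of absolute value at most $r/\sqrt K$, and allow every mean vector with such coordinates. All these models have $\kappa_S\le\kappa$, and
$$0<\bar R(\mathcal H\circ S)\le r/\sqrt{KN}.$$
We will choose vectors $u_w\in\{\pm K^{-1/2}\}^K$ indexed by $w\in\{\pm1\}^n$, and set
$$\psi_y(z)=\max\Big\{0,\ \max_{w:\,w_y=1}\langle u_w,z\rangle\Big\}.$$

Suppose first that $\kappa'\ge16$. By Hoeffding's inequality, two random vectors of this form have inner product above $1/2$ with probability at most $e^{-K/8}$. Since $4^ne^{-K/8}<1$, we can make all pairwise inner products at most $1/2$. If $w_y=1$, then $\mathbb E\psi_y(ru_w+\zeta)\ge r$. If $w_y=-1$, the Gaussian maximal inequality and $n\le r^2/32$ give
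$$\mathbb E\psi_y(ru_w+\zeta)\le r/2+\sqrt{2n\log2}\le3r/4.$$

If $\kappa'<16$, then $n=1$ and we take $u_{-1}=-u_1$. The two losses differ by $\mathbb E(r+\zeta_1)_+-\mathbb E(-r+\zeta_1)_+=r$.

In both cases there is a number $t$ such that
$$w_y\big(\mathbb E\psi_y(ru_w+\zeta)-t\big)\ge r/8\quad\text{for all }w\text{ and }y.$$
Choose $S$ with labels in $\{1,\dots,n\}$, each occurring at least $\lfloor N/n\rfloor\ge N/(2n)$ times. Given $\sigma$, let $w_y$ be the sign of $\sum_{i:y_i=y}\sigma_i$. By Khintchine's inequality,
$$R(l\circ\mathcal W_\kappa\circ S)\ge\frac r{8N}\,n\sqrt{\frac N{4n}}=\frac r{16}\sqrt{\frac nN}\ge\frac{\sqrt{Kn}}{16}\,\bar R(\mathcal H\circ S).$$
The theorem follows from $16\sqrt{33}<100$. ∎

For Remark 4.2, use the vectors constructed for $\kappa'=K$ and omit $\zeta$. The losses are then separated by at least $r/2$ for every $r>0$, and the same calculation gives a factor of order $K$.

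**Proof of Proposition 4.3.** Take $N=K$ distinct inputs $x_k$ with labels $y_k=k$. Let $\psi_k(z)=\max\{0,z_k\}$ and $r=\sqrt{2\kappa}$. Let $\mathcal H$ consist of $0$ and the functions $\pm r\mathbf 1[x=x_k]$, so that $R(\mathcal H\circ S)=r/K$.

For $w\in\{\pm1\}^K$, consider the model whose $k$-th mean is $w_kr\mathbf 1[x=x_k]$. Its KL term equals $\kappa$ at every input. Its loss on example $k$ depends only on $w_k$, and changes by $r$ when $w_k$ is flipped. Hence
$$R(l\circ\mathcal W_\kappa\circ S)\ge\frac r2=\frac K2\,R(\mathcal H\circ S).\qquad∎$$
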